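\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\gm}{\operatorname{gm}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{Metamorphic Estimation with One Output: Geometric Interpolation of Prediction Errors within a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metamorphic moving horizon estimation (MHE) uses a parameter $\lambda\in[0,1]$ to pass gradually from an existing estimator to a new one. This paper asks whether an intermediate estimator can be much worse than both ends, and whether this can be prevented. We consider the one-step output prediction error of observable, single-output, discrete-time linear systems of order $n$, with inactive constraints and with $\lambda$ fixed during each run. When the two noise models are blended, as in the metamorphic Kalman filter, an intermediate error can exceed both end errors by a factor exponential in $n$, with sharp base $1.7916\ldots$. In contrast, any two stabilizing observer gains are joined by a smooth path of stabilizing gains whose errors satisfy $\|\varepsilon^{\lambda}\|\leq 2\|\varepsilon^{0}\|^{1-\lambda}\|\varepsilon^{1}\|^{\lambda}$ for all finite-energy disturbances simultaneously. No smaller constant works for all $n$. The path is realized by positive definite MHE costs. No system-independent bound exists for two outputs, or for the full state error.
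\end{abstract}

\section{Introduction}

MHE extends the Kalman filter to problems with constraints \cite{Rao2001}. Since it often has to replace an observer that is already in service, several ways of retaining that observer have been studied. For example, it can be placed inside the prediction model \cite{Sui2010}, or reproduced exactly by a suitable choice of the cost \cite{Zanon2022}. Metamorphic MHE, proposed by Kong and Sukkarieh \cite{Kong2018} after a similar scheme in control \cite{Kong2013}, introduces a parameter $\lambda\in[0,1]$ with which the user is meant to move gradually from the old estimator to the new one. Paths between two linear designs have also been studied elsewhere. Interpolation that preserves stability is used in gain scheduling \cite{Stilwell1999}. Connectivity results are available for sets of stabilizing gains \cite{Bu2019}, and for sublevel sets of a given $\mathcal{H}_2$ or $\mathcal{H}_\infty$ criterion over full-order designs \cite{Hu2022}. However, such results protect stability, or one criterion chosen in advance. They do not compare an intermediate design with the two ends under the disturbance that actually occurs.

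We ask whether one path can be safe for every disturbance. Averaging the two estimates would achieve this, but it keeps both filters running and is in general not an observer of order $n$. Among observers of order $n$, for single-output systems and the output prediction error, we obtain two answers. Blending the noise models, which includes the unconstrained estimator of \cite[Sec.~II]{Kong2018} with a natural choice of weights, can lose about $5$~dB per state against both ends (Theorem~\ref{th:blend}). Yet there is always a path on which the error, in decibels, is at most $20\log_{10}2\approx6$~dB above the straight line between its end values, whatever the order and the disturbance (Theorem~\ref{th:path}). This constant is optimal (Theorem~\ref{th:sharp}). To our knowledge, no earlier interpolation result gives such a guarantee. Its advantage is that no noise model is needed. Its limitations are that it covers only inactive constraints and fixed $\lambda$, and that it cannot be extended to several outputs or to the full state error (Proposition~\ref{prop:limits}).

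\textbf{Notation:} $\mathbb{T}$ is the unit circle and $\overline{\mathbb{D}}$ the closed unit disc. For $g>0$ on $\mathbb{T}$, $\gm(g)=\exp\big(\frac{1}{2\pi}\int_0^{2\pi}\log g(e^{it})\,dt\big)$. $\mathscr{S}_n$ is the set of real polynomials $q$ of degree at most $n$ with $q(0)=1$ and no zeros in $\overline{\mathbb{D}}$. A sequence $s$ is identified with $s(\zeta)=\sum_{k\geq0}s_k\zeta^k$. For $\rho\in(0,1]$, $\|s\|_\rho^2=\sum_{k\geq0}\rho^{2k}|s_k|^2$, and the subscript is omitted when $\rho=1$.

\section{Metamorphic MHE by Blending}

As in \cite{Rao2001}, \cite{Kong2018}, let
\begin{equation}
x_{k+1}=Ax_k+Gw_k,\quad y_k=Cx_k+\nu_k, \label{plant}
\end{equation}
where $x_k\in\mathbf{R}^n$ and $(A,C)$ is observable. Except in Proposition~\ref{prop:limits}(i), $y_k$ is scalar. An observer with gain $L$ is
\begin{equation}
\widehat{x}_{k+1}=A\widehat{x}_k+L\varepsilon_k,\quad \varepsilon_k=y_k-C\widehat{x}_k. \label{observer}
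\end{equation}
We measure performance by the prediction error $\varepsilon$, which is independent of the state coordinates and is available to the user. The gain is \emph{stabilizing} if $A_L=A-LC$ is Schur stable.

Denote $a(\zeta)=\det(I-\zeta A)$ and $b(\zeta)=\zeta C\adj(I-\zeta A)$. Then
\begin{equation*}
q_L(\zeta):=\det(I-\zeta A_L)=a(\zeta)+b(\zeta)L=\prod_{j=1}^n(1-u_j\zeta),
\end{equation*}
where the $u_j$ are the eigenvalues of $A_L$. By observability, $L\mapsto q_L$ is an affine bijection from $\mathbf{R}^n$ onto the real polynomials of degree at most $n$ with constant term $1$. The stabilizing gains correspond to $\mathscr{S}_n$. With $e_k=x_k-\widehat{x}_k$, one has $e_{k+1}=Ae_k+Gw_k-L\varepsilon_k$ and $\varepsilon_k=Ce_k+\nu_k$. Eliminating $e$ gives
\begin{equation}
\varepsilon=d/q_L,\quad d=C\adj(I-\zeta A)e_0+bGw+a\nu, \label{error}
\end{equation}
where $d$ does not depend on $L$.

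A \emph{path} is a continuous family $L_\lambda$, $\lambda\in[0,1]$, of stabilizing gains. We write $q_\lambda$ for $q_{L_\lambda}$, and $\varepsilon^\lambda$ for the error obtained with the constant gain $L_\lambda$. All observers start from the same $\widehat{x}_0$. The \emph{overshoot} of the path is
\begin{equation}
\kappa=\max_{\lambda\in[0,1]}\ \max_{\zeta\in\mathbb{T}}\ \frac{\min\{|q_0(\zeta)|,|q_1(\zeta)|\}}{|q_\lambda(\zeta)|}. \label{overshoot}
\end{equation}
By (\ref{error}), $\kappa$ is the worst ratio, over sinusoidal disturbances, between the steady-state error of an intermediate observer and that of the \emph{worse} end.

We use two classical facts. First, $\gm(|q|)=1$ for $q\in\mathscr{S}_n$. Second, for $|u|<1$ and $\zeta\in\overline{\mathbb{D}}$, Poisson's formula gives
\begin{equation}
\log|1-u\zeta|=\frac{1}{2\pi}\int_0^{2\pi}\log|1-e^{-is}\zeta|\,K_u(s)\,ds, \label{poisson}
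\end{equation}
where $K_u(s)=(1-|u|^2)/|1-ue^{is}|^2$ is positive and has mean $1$.

\subsection{Blending two noise models}

Let $\Sigma\geq0$ be a design covariance for the pair $(Gw_k,\nu_k)$. The stationary Kalman predictor for $\Sigma$, which coincides with unconstrained MHE using the steady-state arrival cost, has the form (\ref{observer}). Its stabilizing gain $L$, error covariance $\Pi$ and innovation variance $\sigma>0$ satisfy the Riccati equation, which we write as
\begin{equation}
\Sigma=\begin{bmatrix}\Pi&0\\0&0\end{bmatrix}
-\begin{bmatrix}A\\C\end{bmatrix}\Pi\begin{bmatrix}A\\C\end{bmatrix}^{\T}
+\sigma\begin{bmatrix}L\\1\end{bmatrix}\begin{bmatrix}L\\1\end{bmatrix}^{\T}. \label{ARE}
\end{equation}
Let $h=[\,b\ \ a\,]$. Since $bA+aC=\zeta^{-1}b$, it follows that
\begin{equation}
h\Sigma h^{*}=\sigma|q_L|^2\quad\text{on }\mathbb{T}. \label{spectral}
\end{equation}
Conversely, such a predictor exists whenever $h\Sigma h^*>0$ on $\mathbb{T}$ \cite{Kailath2000}. Suppose $\Sigma_0$ and $\Sigma_1$ yield the gains $L_0$ and $L_1$. The \emph{blend} is the path of Kalman gains for $(1-\lambda)\Sigma_0+\lambda\Sigma_1$. It is the filtering counterpart of the convex combination of costs in \cite{Kong2013}.

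The estimator of \cite[Sec.~II]{Kong2018}, without constraints, is the Kalman predictor for the augmented system
\begin{equation*}
A_e=\begin{bmatrix}A&LC\\0&A_L\end{bmatrix},\quad
G_e=\begin{bmatrix}0&L\\G&-L\end{bmatrix},\quad
C_e=[\,C\ \ C\,],
\end{equation*}
where $L$ is the pre-estimator gain. It uses the measurement variance $R$ and the process covariance $Q_e$ given by
\begin{equation*}
Q_e^{-1}=\tfrac{1-\lambda}{\lambda}M+\diag(Q^{-1},0),\quad Q,R,M>0.
\end{equation*}
The plant state is recovered by $E=[\,I\ \ I\,]$, and $EA_e=AE$, $EG_e=[\,G\ \ 0\,]$, $C_e=CE$. Hence the resulting estimate of $x_k$ is the Kalman predictor for (\ref{plant}) whose process covariance is the upper left block of $Q_e$. For $M=\diag(Q^{-1},1)$, this block is $\lambda Q$. If $A$ is Schur stable, the stationary estimator is therefore the blend of
\begin{equation}
\Sigma_0=\diag(0,R),\quad \Sigma_1=\diag(GQG^{\T},R), \label{MKF}
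\end{equation}
with $\lambda=0,1$ understood as limits. It leads from the pre-estimator $L=0$ to the Kalman predictor for $(Q,R)$.

\subsection{Overshoot of the blend}

For $\beta\in[0,\pi]$, denote
\begin{equation*}
H(\beta)=\int_{-\beta}^{\beta}\log\Big(2\cos\frac t2\Big)dt,\quad \delta=e^{H(\pi/2)/\pi}.
\end{equation*}
The number $H(\pi/2)$ is twice Catalan's constant, so $\delta=1.7916\ldots$. The same constant occurs in Boyd's inequality for factors of polynomials \cite{Boyd1992}, and the estimate in part (i) below is of that kind.

\begin{theorem}
\label{th:blend}
Consider observable single-output systems of order $n$.

(i) The overshoot of any blend satisfies
\begin{equation}
\kappa^2=\max_{\theta\in[0,1]}\gm\big((1-\theta)|q_0|^2+\theta|q_1|^2\big)\leq\delta^{2n}. \label{kappablend}
\end{equation}

(ii) For $n\geq2$ and any $c<\delta^{n-1}/\sqrt2$, there are a Schur stable system (\ref{plant}) with scalar $w_k$, and $Q,R>0$, for which the blend of (\ref{MKF}) has $\kappa>c$.
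\end{theorem}

\begin{proof}
(i): Let $\sigma_0,\sigma_1$ be the innovation variances at the ends, and put
\begin{equation*}
\theta=\frac{\lambda\sigma_1}{(1-\lambda)\sigma_0+\lambda\sigma_1},\quad W_\theta=(1-\theta)|q_0|^2+\theta|q_1|^2.
\end{equation*}
As $\lambda$ runs through $[0,1]$, so does $\theta$. From (\ref{spectral}) and $\gm(|q_\lambda|)=1$, we have $|q_\lambda|^2=W_\theta/\gm(W_\theta)$. Now $W_\theta\geq\min\{|q_0|^2,|q_1|^2\}$, with equality wherever $|q_0|=|q_1|$. Such a point exists, because $\log|q_0/q_1|$ is continuous and has mean zero on $\mathbb{T}$. This proves the equality in (\ref{kappablend}).

Next, let $\mathcal{E}\subset[0,2\pi]$ have measure $2\beta$. The integral of $\log|1-e^{i(t-s)}|$ over $t\in\mathcal{E}$ is largest when $\mathcal{E}$ is the arc centered at $s+\pi$, and it then equals $H(\beta)$. Applying (\ref{poisson}) to each factor of $q\in\mathscr{S}_n$, we obtain $\int_{\mathcal{E}}\log|q(e^{it})|\,dt\leq nH(\beta)$. Take for $\mathcal{E}$ the set on which $|q_0|\geq|q_1|$. Since $H'$ is decreasing,
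\begin{align*}
\int_0^{2\pi}\log\max\{|q_0|,|q_1|\}\,dt&\leq nH(\beta)+nH(\pi-\beta)\\
&\leq 2nH(\pi/2).
\end{align*}
Thus $\gm(W_\theta)\leq\gm(\max\{|q_0|,|q_1|\})^2\leq\delta^{2n}$.

(ii): Let $0<r<1$ and $g=(1+r\zeta)^{n-1}$. Choose an observable pair of order $n$ with $a=(1-r\zeta)^{n-1}$, and the vector $G$ for which $bG=\zeta g$. Let $R=1$ and $Q>1$. By (\ref{spectral}),
\begin{equation*}
|q_\lambda|^2=\frac{|a|^2+\lambda Q|g|^2}{\gm(|a|^2+\lambda Q|g|^2)}.
\end{equation*}
Hence $|q_0|=|a|$, and $|q_1|\to|g|$ as $Q\to\infty$. Take $\lambda=1/Q$ and $\zeta=i$ in (\ref{overshoot}). Since $|a(i)|=|g(i)|$,
\begin{align*}
\liminf_{Q\to\infty}\kappa^2&\geq\tfrac12\gm(|a|^2+|g|^2)\\
&\geq\tfrac12\gm\big(\max\{|1-r\zeta|,|1+r\zeta|\}\big)^{2(n-1)}.
\end{align*}
The last maximum is at least $1$ and converges uniformly as $r\to1$. Its geometric mean therefore tends to $\gm(\max\{|1-\zeta|,|1+\zeta|\})=\delta$.
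\end{proof}

Every estimator in part (ii) is stable and is optimal for its own noise model. The loss occurs for a measurement disturbance at a quarter of the sampling frequency, which both ends pass with a gain of about one.

\section{Metamorphic MHE with Bounded Overshoot}

We now seek a path on which the error at each frequency moves, on a logarithmic scale, linearly between its end values. By (\ref{error}), the ideal denominator is
\begin{equation}
f_\lambda=\exp\big((1-\lambda)\log q_0+\lambda\log q_1\big), \label{ideal}
\end{equation}
where the logarithms are analytic on $\overline{\mathbb{D}}$ and vanish at $0$. Curves of this form are known as geodesics between power spectra \cite{Georgiou2007}. In general, however, $f_\lambda$ is not a polynomial. Moreover, $\gm(|f_\lambda|)=1$, so a polynomial $q\in\mathscr{S}_n$ can satisfy $|q|\geq|f_\lambda|$ on $\mathbb{T}$ only if $q=f_\lambda$. Some loss is thus necessary, and the issue is whether it grows with $n$ or as poles approach $\mathbb{T}$.

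\subsection{A positive real approximation}

The proof of the following lemma places zeros at the quantiles of a measure. This is a standard way to discretize a logarithmic potential \cite{Totik1994}, and the accompanying approximation of an increasing phase by a staircase appears in the theory of Kaplan classes \cite{SheilSmall2002}. A single polynomial obtained in this way vanishes on $\mathbb{T}$ and is useless as a denominator. We therefore average over all offsets of the quantiles, with phases chosen to prevent cancellation.

\begin{lemma}
\label{lm:main}
For any $q_0,q_1\in\mathscr{S}_n$ and $\lambda\in[0,1]$, there exists $q\in\mathscr{S}_n$ such that
\begin{equation}
\re\,(q/f_\lambda)>1/2\quad\text{on }\overline{\mathbb{D}}. \label{PR}
\end{equation}
\end{lemma}

\begin{proof}
Write $f=f_\lambda$. Then $\log f=\sum_{l=1}^{2n}m_l\log(1-u_l\zeta)$, with $|u_l|<1$, $m_l\geq0$ and $\sum_l m_l=n$. Define
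\begin{equation*}
\varphi(t)=\frac{nt}{2}-\operatorname{Im}\log f(e^{it}).
\end{equation*}
Differentiation gives $\varphi'=\frac12\sum_l m_lK_{u_l}>0$. Since $q_0$ and $q_1$ are positive on $[0,1]$, $\log f(1)$ is real. Thus $\varphi$ maps $[0,2\pi]$ increasingly onto $[0,n\pi]$. For $\alpha\in[0,\pi]$ and $j=1,\dots,n$, define
\begin{gather*}
t_j=t_j(\alpha)=\varphi^{-1}\big(\alpha+(j-1)\pi\big),\\
P_\alpha(\zeta)=\prod_{j=1}^n(1-e^{-it_j}\zeta).
\end{gather*}

We first compute the mean of $\log|P_\alpha|$. The substitutions $s=t_j(\alpha)$ and (\ref{poisson}) show that, for every $\zeta\in\mathbb{T}$,
\begin{align}
\frac1\pi\int_0^\pi\log|P_\alpha(\zeta)|\,d\alpha
&=\frac1\pi\int_0^{2\pi}\log|1-e^{-is}\zeta|\,\varphi'(s)\,ds\notag\\
&=\log|f(\zeta)|. \label{modulus}
\end{align}

We next compute the phase of $P_\alpha$. Denote
\begin{equation*}
\tau_\alpha=\frac12\sum_{j=1}^n t_j,\quad D_\alpha(t)=\prod_{j=1}^n2\sin\frac{t-t_j}{2},
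\end{equation*}
and $c_\alpha=(-i)^{n-1}e^{i(\tau_\alpha-\alpha)}$. At $\zeta=e^{it}$, we have
\begin{equation*}
P_\alpha=(-i)^ne^{i(nt/2-\tau_\alpha)}D_\alpha(t),\quad f=|f|\,e^{i(nt/2-\varphi(t))},
\end{equation*}
and therefore
\begin{equation*}
\frac{c_\alpha P_\alpha}{f}=-i\,e^{i(\varphi(t)-\alpha)}\,\frac{(-1)^{n-1}D_\alpha(t)}{|f|}.
\end{equation*}
Let $\alpha\in(0,\pi)$, let $t\in[0,2\pi)$ differ from all the $t_j$, and suppose exactly $k$ of them are smaller than $t$. Then $D_\alpha(t)$ has sign $(-1)^{n-k}$. Also, $\varphi(t)-\alpha\in((k-1)\pi,k\pi)$, so $\sin(\varphi(t)-\alpha)$ has sign $(-1)^{k-1}$. The product of these signs is $(-1)^{n-1}$ for every $k$. Hence
\begin{equation}
\re\frac{c_\alpha P_\alpha}{f}=\frac{|P_\alpha|}{|f|}\,\big|\sin(\varphi(t)-\alpha)\big|. \label{phase}
\end{equation}
This also holds at $t=t_j$, where both sides vanish.

Now define the polynomial
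\begin{equation*}
p=\frac1\pi\int_0^\pi c_\alpha P_\alpha\,d\alpha,
\end{equation*}
which has degree at most $n$ and satisfies $|p(0)|\leq1$. Fix $\zeta=e^{it}$. As a function of $\alpha\in[0,\pi]$, the right side of (\ref{phase}) is continuous, has a zero, and is positive almost everywhere. Jensen's inequality for it is therefore strict. Using (\ref{modulus}), we obtain
\begin{equation*}
\re\frac pf>\exp\Big(\frac1\pi\int_0^\pi\log|\sin(\varphi(t)-\alpha)|\,d\alpha\Big)=\frac12.
\end{equation*}

Finally, let $p_1(\zeta)=\frac12\big(p(\zeta)+\overline{p(\bar\zeta)}\big)$, which has real coefficients. Since $f(\bar\zeta)=\overline{f(\zeta)}$, we have $\re(p_1/f)>1/2$ on $\mathbb{T}$, and thus on $\overline{\mathbb{D}}$ by the minimum principle. In particular, $p_1$ has no zeros in $\overline{\mathbb{D}}$, and $1/2<p_1(0)\leq1$. Then $q=p_1/p_1(0)$ belongs to $\mathscr{S}_n$ and satisfies (\ref{PR}).
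\end{proof}

Condition (\ref{PR}) needs to be checked only on $\mathbb{T}$. It is linear in $L$, and it implies stability. For a given $\lambda$, a suitable gain is thus a feasible point of a semi-infinite linear program in $n$ variables.

\subsection{Prediction error analysis}

\begin{theorem}
\label{th:path}
Assume that (\ref{plant}) is observable with a single output, and that $L_0$, $L_1$ are stabilizing. Then there is a smooth path from $L_0$ to $L_1$, depending only on $A,C,L_0,L_1$, such that the following hold for all $\lambda\in[0,1]$.

(i) On $\overline{\mathbb{D}}$, $|q_\lambda|>\frac12|q_0|^{1-\lambda}|q_1|^{\lambda}$. In particular, $\kappa<2$.

(ii) For every initial error, every $\rho\in(0,1]$, and all disturbances with finite $\|w\|_\rho$ and $\|\nu\|_\rho$,
\begin{equation}
\|\varepsilon^\lambda\|_\rho\leq2\,\|\varepsilon^0\|_\rho^{1-\lambda}\,\|\varepsilon^1\|_\rho^{\lambda}. \label{main}
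\end{equation}

(iii) If $(w,\nu)$ is jointly wide-sense stationary, with any spectrum, then in steady state
\begin{equation*}
\mathbf{E}|\varepsilon_k^\lambda|^2\leq4\,\big(\mathbf{E}|\varepsilon_k^0|^2\big)^{1-\lambda}\big(\mathbf{E}|\varepsilon_k^1|^2\big)^{\lambda}.
\end{equation*}
\end{theorem}

\begin{proof}
(i): Let $\mathscr{K}_\lambda$ be the set of real polynomials of degree at most $n$, with constant term $1$, that satisfy (\ref{PR}). It is a convex subset of $\mathscr{S}_n$, and it is nonempty by Lemma~\ref{lm:main}. For each $s\in[0,1]$, select $p^s\in\mathscr{K}_s$, taking $p^0=q_0$ and $p^1=q_1$. Since $f_\lambda(\zeta)$ is continuous and nonzero on $[0,1]\times\overline{\mathbb{D}}$, there is a relatively open neighborhood $U_s$ of $s$ such that $p^s\in\mathscr{K}_\lambda$ for all $\lambda\in U_s$. Shrink these sets so that $0$ lies only in $U_0$ and $1$ only in $U_1$. Take a finite subcover with a subordinate smooth partition of unity $\{\psi_s\}$, and set
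\begin{equation*}
q_\lambda=\sum_s\psi_s(\lambda)\,p^s.
\end{equation*}
This family has the required ends, and $q_\lambda\in\mathscr{K}_\lambda$ by convexity. The corresponding gains form a smooth path with $|q_\lambda|>|f_\lambda|/2$.

(ii) and (iii): For any finite positive measure $\mu$ on $\overline{\mathbb{D}}$, part (i) and H\"older's inequality give
\begin{equation*}
\int\frac{d\mu}{|q_\lambda|^2}\leq4\Big(\int\frac{d\mu}{|q_0|^2}\Big)^{1-\lambda}\Big(\int\frac{d\mu}{|q_1|^2}\Big)^{\lambda}.
\end{equation*}
For (ii), let $\mu$ have density $|d(\rho e^{it})|^2/(2\pi)$ with respect to $t$ on the circle of radius $\rho$, and apply (\ref{error}) and Parseval's identity. For (iii), let $\mu$ be the spectral measure of the stationary process $bGw+a\nu$.
\end{proof}

With $\rho<1$, part (ii) covers all bounded disturbances. Part (iii) implies that, under arbitrarily colored noise, two observers with mean square error at most $J$ are connected through observers with mean square error at most $4J$. The connecting path is the same for every spectrum.

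\begin{theorem}
\label{th:sharp}
Fix any observable single-output system (\ref{plant}) of order $n$.

(i) For $c<2^{n/(n+1)}$ and $\lambda=1/(n+1)$, there are stabilizing gains $L_0,L_1$ such that no stabilizing gain achieves $\|\varepsilon\|\leq c\,\|\varepsilon^0\|^{1-\lambda}\|\varepsilon^1\|^\lambda$ for all finite-energy $\nu$, with $w=0$ and $e_0=0$. Hence $2$ is the smallest constant in (\ref{main}) that is valid for all $n$.

(ii) For $c<\sqrt2$, there are stabilizing gains $L_0,L_1$ such that every path between them has $\kappa>c$.
\end{theorem}

\begin{proof}
(i): Let $m=n+1$, $0<r<1$, $\gamma=r^m$, and
\begin{equation*}
q_0=\frac{1-\gamma\zeta^m}{1-r\zeta},\quad q_1=(1-r\zeta)^n.
\end{equation*}
Both belong to $\mathscr{S}_n$, and $f_{1/m}=(1-\gamma\zeta^m)^{n/m}$. Suppose that a gain with polynomial $q\in\mathscr{S}_n$ achieves the stated bound. Take $\nu_k=\cos kt$ for $k<T$ and $\nu_k=0$ afterwards. For any stabilizing $L$, the ratio $\|\varepsilon\|/\|\nu\|$ tends to $|a(e^{it})/q_L(e^{it})|$ as $T\to\infty$. Thus $|f_{1/m}|\leq c|q|$ at all points of $\mathbb{T}$ where $a\neq0$, and by continuity on all of $\mathbb{T}$. With $c_1=c(1+\gamma)^{1/m}$, it follows that
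\begin{equation*}
|1-\gamma\zeta^m|\leq c_1|q(\zeta)|
\end{equation*}
on $\mathbb{T}$, and hence on $\overline{\mathbb{D}}$ by the maximum principle. In particular, $c_1\geq1$. For $0<s<1$, the polynomial $c_1q-s(1-\gamma\zeta^m)$ then has no zeros in $\overline{\mathbb{D}}$. Since $\deg q<m$, its leading coefficient is $s\gamma$, and its constant term is $c_1-s$. Taking the product of its zeros gives $c_1-s>s\gamma$. Letting $s\to1$, we obtain $c\geq(1+\gamma)^{n/m}$, which is false when $r$ is close to $1$.

(ii): Let $q_0=(1-r\zeta)^n$ and $q_1=(1+r\zeta)^n$. Along any path the eigenvalues $u_j$ move from $r$ to $-r$. For some $\lambda$, one of them therefore lies on the imaginary axis, where $|1+u_j^2|\leq1$. For this $\lambda$,
\begin{equation*}
|q_\lambda(i)|^2=|q_\lambda(i)q_\lambda(-i)|=\prod_{j=1}^n|1+u_j^2|\leq2^{n-1}.
\end{equation*}
Since $|q_0(i)|^2=|q_1(i)|^2=(1+r^2)^n$, we have $\kappa^2\geq(1+r^2)^n/2^{n-1}$. This tends to $2$ as $r\to1$.
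\end{proof}

\subsection{Realizing the path by MHE costs}

Every stabilizing gain can be matched by an MHE cost with cross terms \cite{Zanon2022}. We record an explicit form of that construction, in order to show that the weights can follow the path continuously. Consider minimizing
\begin{align}
\phi_T={}&(\chi_{T-N}-\widehat{x}_{T-N})^{\T}\Pi_\lambda^{-1}(\chi_{T-N}-\widehat{x}_{T-N})\notag\\
&+\sum_{k=T-N}^{T-1}\begin{bmatrix}\omega_k\\ \upsilon_k\end{bmatrix}^{\T}\Sigma_\lambda^{-1}\begin{bmatrix}\omega_k\\ \upsilon_k\end{bmatrix} \label{MHE}
\end{align}
over $\chi_{T-N},\dots,\chi_T$, where $\omega_k=\chi_{k+1}-A\chi_k$ and $\upsilon_k=y_k-C\chi_k$. The estimate $\widehat{x}_T$ is the optimal $\chi_T$. For $T<N$, the window starts at time $0$. Convex constraints may be added as in \cite{Rao2001}.

\begin{proposition}
\label{prop:MHE}
For any path $L_\lambda$, there are positive definite weights $\Pi_\lambda$, $\Sigma_\lambda$, continuous in $\lambda$, such that for every $N\geq1$ the estimator (\ref{MHE}) coincides with the observer with gain $L_\lambda$ as long as no constraint has been active.
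\end{proposition}

\begin{proof}
Write $L=L_\lambda$. Let $\Pi_\lambda>0$ solve $\Pi_\lambda=A_L\Pi_\lambda A_L^{\T}+I$, and put $v=A_L\Pi_\lambda C^{\T}$ and $\sigma=1+C\Pi_\lambda C^{\T}+v^{\T}v$. Define $\Sigma_\lambda$ by (\ref{ARE}). These quantities are continuous in $\lambda$, and
\begin{equation*}
\begin{bmatrix}I&-L\\0&1\end{bmatrix}\Sigma_\lambda\begin{bmatrix}I&-L\\0&1\end{bmatrix}^{\T}
=\begin{bmatrix}I&-v\\-v^{\T}&1+v^{\T}v\end{bmatrix}>0.
\end{equation*}
Without constraints, the optimal $\chi_T$ is the Kalman prediction for the noise covariance $\Sigma_\lambda$, started from the mean $\widehat{x}_{T-N}$ and the covariance $\Pi_\lambda$. By (\ref{ARE}), this covariance is stationary, and the gain equals $L$ at every step.
\end{proof}

\subsection{Several outputs and the state error}

The next result shows that Theorem~\ref{th:path} has no counterpart for these two extensions, even if the geometric mean of the end errors is replaced by their maximum.

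\begin{proposition}
\label{prop:limits}
In each of the following settings, and for every $c>0$, there are an observable system, stabilizing gains $L_0,L_1$ and a constant disturbance such that every path from $L_0$ to $L_1$ contains a gain whose steady-state error, in Euclidean norm, exceeds $c$ times that of both ends:

(i) the prediction error, with $n=2$ and two outputs;

(ii) the state error, with $n=3$ and one output.
\end{proposition}

\begin{proof}
(i): Let $A=0$, $G=C=I$, and $y_k\equiv[1\ \ 0]^{\T}$. The steady-state prediction error is $(I+L)^{-1}y_k$. For $\eta>0$, take
\begin{equation*}
L_0=\begin{bmatrix}1&-\eta\\1/\eta&-1\end{bmatrix},\quad L_1=\begin{bmatrix}1&\eta\\-1/\eta&-1\end{bmatrix}.
\end{equation*}
Both satisfy $L^2=0$, so they are stabilizing and $(I+L)^{-1}=I-L$. Both errors have norm $1/\eta$. On any path, some gain has a zero upper right entry. Its upper left entry $l$ is then an eigenvalue of $L=-A_L$, so $|l|<1$. The first component of its error is $1/(1+l)>1/2$. It suffices to take $\eta=2c$.

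(ii): Let $(A,C)$ be observable with $A$ nilpotent, and let $G=I$. Constant disturbances can produce any constant state together with $y_k\equiv1$. The steady-state estimate is then
\begin{equation*}
\xi(L)=(I-A)^{-1}L/q_L(1).
\end{equation*}
On the half-space $q_L(1)>0$, which contains all stabilizing gains, this map takes segments to segments and has the continuous inverse $L=(I-A)\xi/(1-C\xi)$.

Choose $q_0=(1-0.9\zeta)^3$ and $q_1=(1+0.9\zeta)^3$. The gain $L_*=(L_0+L_1)/2$ has the polynomial $1+2.43\zeta^2$, so all gains near $L_*$ fail to stabilize. Thus $\xi_*=\xi(L_*)$ lies inside the segment from $\xi(L_0)$ to $\xi(L_1)$, and some ball around $\xi_*$ contains no $\xi(L)$ with $L$ stabilizing. Let the true state be $\xi_*$. On every path, $\xi(L_\lambda)$ meets the plane through $\xi_*$ orthogonal to the segment, and it does so outside that ball. Now change the state coordinates by stretching the directions orthogonal to the segment by a factor $\eta$. The end errors are unchanged, while the error at the crossing is multiplied by $\eta$. The result follows for large $\eta$.
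\end{proof}

\section{Illustrative Example}

Take any observable single-output system of order $n$. Let the existing observer have all its poles at $r$, and the new one all its poles at $-r$. We compare three paths in the limit $r\to1$.

Firstly, interpolate the gains linearly. The midpoint has the poles $ir\cot\frac{(2j-1)\pi}{2n}$, $j=1,\dots,n$, and is unstable for $n\geq3$ and $r$ near $1$. For $n=2$, the overshoot is at least $(1+r^2)/(1-r^2)$, which is unbounded.

Secondly, blend any two covariances that yield the end gains, such as those of Proposition~\ref{prop:MHE}. By concavity of $\gm$ and symmetry, the maximum in (\ref{kappablend}) is at $\theta=1/2$. Let $B_n$ be the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|B_n(i\omega)|^2=1+\omega^{2n}$. On $\mathbb{T}$,
\begin{equation*}
|1-\zeta|^{2n}+|1+\zeta|^{2n}=\Big|(1+\zeta)^nB_n\Big(\frac{1-\zeta}{1+\zeta}\Big)\Big|^2.
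\end{equation*}
The polynomial on the right has no zeros in $\overline{\mathbb{D}}$ and equals $B_n(1)$ at the origin. Hence $\kappa\to B_n(1)/\sqrt2$.

Thirdly, use the path of Theorem~\ref{th:path}. The three overshoots are shown in Table~\ref{table1}, together with the lower bound from the proof of Theorem~\ref{th:sharp}(ii). At order $8$, the blend can already be about $76$ times worse than both ends.

\begin{table}[t]
\caption{Overshoot $\kappa$ of different paths as $r\to1$}
\label{table1}
\renewcommand{\arraystretch}{1.3}\centering
\begin{tabular}{lcccc}
\hline
path & $n=2$ & $n=4$ & $n=6$ & $n=8$\\
\hline
linear in the gain & $\infty$ & unstable & unstable & unstable\\
blend & 2.41 & 7.52 & 23.9 & 76.3\\
Theorem~\ref{th:path} & $\leq2$ & $\leq2$ & $\leq2$ & $\leq2$\\
any path & $\geq\sqrt2$ & $\geq\sqrt2$ & $\geq\sqrt2$ & $\geq\sqrt2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

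We have examined the intermediate estimators of metamorphic MHE for single-output systems with inactive constraints. Blending noise models can make the prediction error exponentially larger, in the system order, than at both ends. A different continuous family of MHE costs keeps it below twice the weighted geometric mean of the end errors for every disturbance, and this factor is optimal over all orders. For the weaker comparison with the worse end, the best order-independent overshoot lies between $\sqrt2$ and $2$, and we have not determined it. It also remains open whether bounded overshoot can be combined with monotone improvement under a nominal noise model, and what can be guaranteed when constraints are active or $\lambda$ varies during a run.

\end{document}
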